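# The Minimax Cost of Adaptive Sampling for Inference and Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive experiments are often asked to estimate every arm mean while limiting regret. Lin, Ham and Bojinov (2026) score a $K$-armed experiment of length $N$ by $\lambda$ times the summed root mean squared error plus $1-\lambda$ times the average regret. Their policies come within an instance-dependent factor of the best fixed allocation. We ask how small the additive gap to this oracle can be made, uniformly over instances. Consider Gaussian arms with means in $[0,1]$ and known standard deviations in $(0,1]$, a weight $\lambda\le1/2$, and a known horizon $N\ge\max\{K^3,N_0\}$, where $N_0$ is an absolute constant. We prove that the minimax gap has order
$$\sqrt{\min\{K,1/\lambda\}/N}.$$
Thus a fixed positive weight on inference removes the factor $\sqrt K$ that is unavoidable in regret minimization. A closed-form index policy with ordinary sample means attains the bound, and its guarantee extends to standardized sub-Gaussian noise. A pilot removes the need to know the variances when also $N\ge K^9$. The lower bound covers all policies and estimators, and in general uses unequal variances.

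## 1 Introduction

A platform that tests many versions of a product usually wants an accurate estimate for each version. It also wants to send few customers to the poor ones. Lin, Ham and Bojinov (2026) combine these goals in a single loss and take as their benchmark the best fixed allocation chosen with knowledge of the means and variances. On a fixed instance with a unique best arm, this oracle has loss $\Theta(N^{-1/3})$. They show that three policies, PORP, SARP and NARP, have loss $O(N^{-1/3})$, with constants that depend on the instance.

These guarantees do not say how much of the loss is caused by having to learn. They also give little guidance when there are many arms or when the leading arms are nearly tied. This raises the question we study: how close to the oracle can one policy stay on all instances at once?

Classical bandit theory suggests a gap of order $\sqrt{K/N}$. We show that the order is instead $\sqrt{\min\{K,1/\lambda\}/N}$, under the assumptions stated in the abstract. The oracle already pays to sample every arm, and those samples also reveal how the budget should be divided. Only about $1/\lambda$ arms can remain hard to allocate to.

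Our Marginal-Value Index Policy (MVIP) exploits this observation. It pulls the arm whose next sample has the largest estimated effect on the objective, and it needs no numerical solver. With known variances, its loss is at most $1+o(1)$ times the oracle's on every fixed instance with a unique best arm. We show that each of the three earlier policies loses a constant factor on some such instances.

The main difficulty is that the objective contains the actual error of an adaptively sampled mean. Adaptive stopping changes this error, and bounding the change separately for each arm brings back the factor $\sqrt K$. We show that the leading effect cancels unless the arm determines a threshold shared by all arms. Only one arm can do so in any run.

Section 2 sets up the problem. Section 3 presents the policy and its guarantees, Section 4 gives the lower bound, and Section 5 concludes. Proofs are in the appendices.

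### Related Literature

**Inference and Regret-Focused Bandits.** Besides Lin, Ham and Bojinov (2026), the closest work is Erraqabi et al. (2017). They replace the estimation error by a function of the sample counts and use a different scaling in $N$. Their guarantees grow with $K$ and deteriorate as the smallest target proportion vanishes. Simchi-Levi and Wang (2023) and Ma, Cai and Wei (2026) characterize regret–inference frontiers up to constant factors. Wang and Zhang (2026) study a KL-regularized version, with a learning cost that grows with $K$. Our target is an additive term that is of smaller order than the oracle's loss on fixed instances, so the oracle's leading constant must be matched.

**Optimization with Bandit Feedback.** The idea of pulling the arm with the best estimated partial derivative comes from Berthet and Perchet (2017). For smooth convex functions of the sampling proportions they obtain a gap of order $\sqrt{K\log N/N}$. Their faster rates have constants that depend on $K$ and on the instance. Our objective is not a function of the proportions, and its fixed-allocation version is singular at the boundary of the simplex. For very small $\lambda$ we add a polynomial analogue of the MOSS bonus of Audibert and Bubeck (2009).

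**Adaptively Collected Data.** Nie et al. (2018) and Shin, Ramdas and Rinaldo (2021) study the bias and risk of sample means in bandits. Describing an index policy through a common threshold is familiar from analyses of UCB (Kalvit and Zeevi, 2021; Han, Khamaru and Zhang, 2024). We use this description to bound the effect of adaptive stopping, summed over arms, without a factor depending on $K$.

## 2 Problem Formulation and Notation Setup

There are $K\ge2$ arms and a known horizon $N$. The $k$th pull of arm $i$ returns $\mu_i+\sigma_ie_{i,k}$, where $\sigma_i>0$. The noises are independent, identically distributed within each arm, and have mean zero and variance one. We assume that they are $\nu$-sub-Gaussian:
$$\mathbb E\exp(xe_{i,k})\le\exp(\nu^2x^2/2),\qquad x\in\mathbb R.$$
Every fixed instance with sub-Gaussian rewards and positive variances satisfies this condition for some $\nu$. Write $\bar\sigma=\max_i\sigma_i$, $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$. Ties are allowed.

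A policy $\pi$ selects arms sequentially, possibly at random, and reports estimates $\hat\mu_i$. Let $T_i$ be the final number of pulls of arm $i$. Following Lin, Ham and Bojinov (2026), for $\lambda\in(0,1)$ define
$$
\mathcal J_N(\pi)=\lambda\sum_{i=1}^K\sqrt{\mathbb E(\hat\mu_i-\mu_i)^2}+\frac{1-\lambda}{N}\sum_{i=1}^K\Delta_i\,\mathbb ET_i .
$$
The oracle value is
$$
\mathcal J_N^\star=\min_{n_i>0,\ \sum_in_i=N}\Big\{\lambda\sum_i\frac{\sigma_i}{\sqrt{n_i}}+\frac{1-\lambda}{N}\sum_i\Delta_in_i\Big\}.
$$
We measure the cost of adaptive sampling by the *excess loss* $\mathcal E_N(\pi)=\mathcal J_N(\pi)-\mathcal J_N^\star$.

Throughout, $C$ and $c$ denote positive constants that depend only on $\nu$ and may change from line to line. For Gaussian rewards they are absolute.

## 3 Adaptive Design for Inference and Regret

### 3.1 Oracle Benchmark

Put $\rho=\lambda/(1-\lambda)$ and $H=\rho N$. From now on, $n_i$ denotes the oracle count, which is unique by strict convexity. The first-order conditions give a number $a>0$ such that
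$$
g_i:=\frac{H\sigma_i}{2n_i^{3/2}}=\Delta_i+a,\qquad i\in[K]. \tag{1}
$$
We think of $g_i$ as the price of one more sample from arm $i$. The standard error of that arm, relative to its price, is
$$
\frac{\sigma_i/\sqrt{n_i}}{g_i}=\frac{2n_i}{H}.
$$
Hence an arm with $n_i\ll H$ reveals its own price accurately. At most $N/H=1/\rho$ arms have $n_i\ge H$. This suggests that $1/\rho$, rather than $K$, is the effective number of arms.

Before using this observation, we record how far the existing policies are from the oracle.

**Proposition 1 (Existing policies).** *Fix $\lambda$ and an instance with a unique best arm.*

1. *For PORP, $\liminf_N\mathcal J_N/\mathcal J_N^\star\ge\big(2\sqrt{2/3}+3/2\big)/3>1.04$.*
2. *Suppose that the variances are equal and that the exploitation rounds have expected regret $O(\sqrt{N\log N})$. For NARP, and for SARP with uniform exploration,*
$$
\liminf_N\frac{\mathcal J_N}{\mathcal J_N^\star}\ge\frac{(K-1)^{2/3}\big(\sum_i\Delta_i\big)^{1/3}}{\sum_i\Delta_i^{1/3}}.
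$$

The proof is in Appendix B.1. The second ratio approaches $(K-1)^{2/3}$ when one gap is much larger than the others. For $K\ge3$, each of these policies therefore has excess loss of order $N^{-1/3}$ on some fixed instance.

### 3.2 MVIP: Marginal-Value Index Policy

Equation (1) says that the oracle equalizes $\mu_i+H\sigma_i/(2n_i^{3/2})$ across arms. Algorithm 1 uses the empirical version of this quantity as an index. Let $\bar X_i(k)$ be the mean of the first $k$ rewards of arm $i$.

> **Algorithm 1: Marginal-Value Index Policy (MVIP)**
>
> 1. **Input:** horizon $N$, weight $\lambda$, and standard deviation estimates $\tilde\sigma_1,\dots,\tilde\sigma_K$.
> 2. Set $\omega=(N/K)^{1/4}$ if $H<N/K$, and $\omega=0$ otherwise. Define $\beta(k)=\tfrac12Hk^{-3/2}+\omega k^{-3/4}$.
> 3. Draw independent $\zeta_1,\dots,\zeta_K$ with density $\tfrac12e^{-|x|}$, and pull each arm once.
> 4. In each remaining round, give an arm with $k$ pulls the index
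> $$U_i(k)=\bar X_i(k)+\tilde\sigma_i\big(\beta(k)+\zeta_i/k\big).$$
> Pull the arm with the largest index, breaking ties by label.
> 5. **Output:** the sample means $\hat\mu_i=\bar X_i(T_i)$.

The perturbation $\zeta_i$ is drawn once and is comparable to a single observation. It allows the analysis to cover discrete rewards, and it does not enter the reported estimate. Only one index changes in each round.

**Theorem 1 (MVIP).** *Assume the model of Section 2, with $N\ge K^3$ and $\lambda\in(0,1)$. Suppose that the inputs $\tilde\sigma_i$ are independent of the rewards and perturbations, and that $\sigma_i\le\tilde\sigma_i\le(1+\varepsilon)\sigma_i$ for a constant $\varepsilon\in[0,1]$. Then*
$$
\mathcal E_N(\pi^{\rm MVIP})\le C\left(\bar\sigma\sqrt{\frac{\min\{K,1/\lambda\}}{N}}+\frac1N\sum_i\Delta_i+\varepsilon^2\mathcal J_N^\star\right).
$$

The proof is in Appendix B.2. The bound involves neither the smallest gap nor the smallest variance, and it has no logarithmic factor. With known variances we take $\varepsilon=0$. The second term comes from integer counts and is at most $N^{-2/3}$ for means in $[0,1]$.

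The oracle's own loss increases with $K$, so the relative cost of learning falls as arms are added.

**Corollary 1 (Many arms).** *In the model of Section 2, suppose that all variances are known to equal one and $N\ge K^3$. For every mean vector in $[0,1]^K$,*
$$
\mathcal J_N(\pi^{\rm MVIP})\le\big(1+C(\lambda K)^{-3/2}\big)\mathcal J_N^\star .
$$

This follows from Theorem 1 and $\mathcal J_N^\star\ge\lambda K^{3/2}/\sqrt N$.

### 3.3 Unknown Variances

When the variances are unknown, first pull each arm $\ell=\lceil N^{1/3}\rceil$ times and compute its empirical standard deviation $\hat\sigma_i$. Then run Algorithm 1 on fresh observations, with horizon $N-K\ell$ and $\tilde\sigma_i=(1+2N^{-1/7})\hat\sigma_i$. Report the means of the fresh observations.

**Corollary 2 (Unknown variances).** *In the model of Section 2, suppose that $\mu_i\in[0,1]$, $\sigma_i\le1$ and $N\ge\max\{2K^3,N_0\}$, where $N_0$ depends only on $\nu$. The policy above satisfies*
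$$
\mathcal E_N\le C\left(\sqrt{\frac{\min\{K,1/\lambda\}}N}+KN^{-13/21}\right).
$$

The proof is in Appendix B.3. The first term dominates when $N\ge K^9$.

## 4 Limits of Adaptive Design

We next show that no choice of sampling rule or estimator improves the worst-case order.

**Theorem 2 (Lower bound).** *There are absolute constants $c>0$ and $N_0$ with the following property. For $K\ge2$, $\lambda\in(0,1/2]$ and $N\ge\max\{K,N_0\}$, there is a vector $\sigma\in(0,1]^K$ such that every policy, with any estimators and with knowledge of $\sigma$, has*
$$
\mathcal E_N(\pi)\ge c\sqrt{\frac{\min\{K,1/\lambda\}}N}
$$
*on some Gaussian instance with standard deviations $\sigma$ and means in $[0,1]$.*

The proof is in Appendix B.4. For small $\lambda$, we embed a classical bandit problem with order $\min\{K,1/\lambda\}$ noisy arms. For larger $\lambda$, that construction does not suffice, because a biased estimator might recover on inference what the policy loses on regret. A separate argument rules this out.

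Combining the bounds gives our main conclusion.

**Corollary 3 (Minimax cost).** *Let $\lambda\in(0,1/2]$ and $N\ge\max\{K^3,N_0\}$, for an absolute constant $N_0$. Over Gaussian instances with means in $[0,1]$ and known standard deviations in $(0,1]$,*
$$
c\sqrt{\frac{\min\{K,1/\lambda\}}N}\le\inf_\pi\,\sup_{\mu,\sigma}\,\mathcal E_N(\pi)\le C\sqrt{\frac{\min\{K,1/\lambda\}}N}.
$$
*The same holds with unknown standard deviations if also $N\ge K^9$.*

## 5 Discussion

In the setting of Corollary 3, the cost of learning changes character at $\lambda\asymp1/K$. Below this weight it has the same order as in pure regret minimization. Above it, the samples needed for inference do enough exploration that additional arms no longer increase the worst-case order.

Several questions remain. MVIP uses the horizon, whereas the three earlier policies do not. The lower bound makes some arms nearly noiseless, and we have not proved it for equal variances when $K\gg1/\lambda$. We have also not determined the optimal order as $\lambda\to1$. Our constants, particularly those in Theorem 2, are not optimized, and we report no simulations.

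## Appendix A: Technical Lemmas

We work under the assumptions of Theorem 1. Let $W_i(k)=\sum_{l\le k}e_{i,l}$. Conditional on the inputs, the perturbations and the rewards of all other arms, $T_i$ is a bounded stopping time for $W_i$. We drop the arm subscript when the arm is fixed.

The symbol $\Xi$ denotes a nonnegative random variable whose $p$th moment is bounded in terms of $p$ and $\nu$ alone, for every finite $p$. Its value may change from line to line. Sums and products of such variables have the same property.

**Lemma 1 (Random-walk envelopes).** *For $m,y\ge1$, with $m$ an integer in the second expression, both*
$$
V_m=1+\sup_{k\ge1}\frac{|W(k)|+2|\zeta|}{\sqrt m\max\{(k/m)^{1/3},\,k/m\}},\qquad
D_{m,y}=\max_{1\le k\le2m}\frac{|W(k)-W(m)|}{\sqrt y+|k-m|/\sqrt y}
$$
*are variables of type $\Xi$.*

*Proof.* For $p\ge2$ and $x\ge1$, Doob's inequality and the sub-Gaussian moment bounds give
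$$\Big\|\max_{k\le x}(|W(k)|+2|\zeta|)\Big\|_p\le C_p\sqrt x.$$
Split the first supremum into blocks $2^j\le k/m<2^{j+1}$. Their $L^p$ norms are at most $C_p2^{j/6}$ for $j<0$ and $C_p2^{-j/2}$ for $j\ge0$, which is summable. For the second expression, apply the same bound on either side of $m$, using the blocks $|k-m|\le y$ and $2^jy<|k-m|\le2^{j+1}y$. ∎

**Lemma 2 (Common threshold).** *Run the index rule on any real array $U_j(k)$. Let $\gamma$ be the smallest index of a selected arm in rounds $K+1,\dots,N$. For every arm $j$:*

- **(P1)** *$U_j(k)\ge\gamma$ for all $1\le k<T_j$.*
- **(P2)** *$U_j(k)\le\gamma$ for some $1\le k\le T_j$.*

*Moreover, with the maximum taken over positive integer vectors summing to $N$,*
$$
\gamma=\max_{k_1,\dots,k_K}\ \min\{U_j(k):j\in[K],\ 1\le k<k_j\}. \tag{2}
$$
*If a second array differs only in arm $i$ and produces $(T^\circ,\gamma^\circ)$, then $\gamma>\gamma^\circ$ implies $T_i\ge T_i^\circ$, and $\gamma<\gamma^\circ$ implies $T_i\le T_i^\circ$.*

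*Proof.* The selected indices are exactly the $U_j(k)$ with $k<T_j$, which gives (P1). In a round where the selected index is $\gamma$, every current index is at most $\gamma$. This gives (P2).

The vector $T$ attains the value $\gamma$ in (2). Any other vector has $k_j>T_j$ for some $j$, so its value is at most $\gamma$ by (P2).

Finally, suppose that $\gamma>\gamma^\circ$. For $j\ne i$, (P2) for the second run and (P1) for the first give $T_j\le T_j^\circ$. Hence $T_i\ge T_i^\circ$. The other implication is symmetric. ∎

To measure allocation error, define
$$
b_i(k)=\frac{H\sigma_i}{2k^{3/2}},\qquad G_i=(T_i-n_i)\big(g_i-b_i(T_i)\big).
$$
With $t_i=T_i/n_i$, we have
$$
G_i=n_ig_i(t_i-1)(1-t_i^{-3/2})\ge n_ig_i\frac{(t_i-1)^2}{t_i}=\frac{g_i(T_i-n_i)^2}{T_i}. \tag{3}
$$
Also put $\mathcal L^\star=N\mathcal J_N^\star/(1-\lambda)$ and
$$
\kappa=\frac{\bar\sigma}{\sqrt{\max\{H,N/K\}}},\qquad
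B=N\kappa+(1+\rho)\bar\sigma\sqrt N+\sum_i\Delta_i+\varepsilon^2\mathcal L^\star .
$$
By (1), $\mathcal L^\star=3\sum_in_ig_i-aN\ge2\sum_in_ig_i$.

**Lemma 3 (Allocation error).** *We have $\sum_i(\mathbb EG_i+g_i)\le CB$.*

*Proof.* Let $\delta=\gamma-\mu^\star-a$ and
$$
Y_i=(T_i-n_i)\big(\gamma-\mu_i-b_i(T_i)\big)=G_i+\delta(T_i-n_i).
$$
The counts sum to $N$, so $\sum_iY_i=\sum_iG_i$. Fix an arm, and put $\xi(k)=\sigma(|W(k)|+2|\zeta|)/k$. Then $|U(k)-\mu-\tilde\sigma\beta(k)|\le\xi(k)$.

**Too few pulls.** Suppose that $T\le n$. By (P2), for some $k\le T$,
$$
Y\le(n-T)\big(b(T)-b(k)-\sigma\omega k^{-3/4}+\xi(k)\big). \tag{4}
$$

If $\omega>0$, take $m=N/K$ and $s=k/m$. Since $b(T)\le b(k)$,
$$
Y\le\frac{n\sigma}{\sqrt m}\sup_{s>0}\big(V_m\max\{s^{-2/3},1\}-s^{-3/4}\big)\le n\kappa V_m^9 .
$$
Here we used that, for $s<1$, the expression is positive only when $s^{-1/12}<V_m$.

If $\omega=0$, use $b(T)-b(k)\le(b(T)-b(k))/4$ in (4) to obtain
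$$
Y\le G/4+(n-T)A,\qquad A=\sup_{1\le k\le n}\big(\xi(k)-(b(k)-g)/4\big)_+ .
$$
Take $m=\min\{n,H\}\ge1$ and $s=k/m$. For $s<1$,
$$b(k)-g\ge b(k)-b(m)\ge\frac{\sigma(s^{-3/2}-1)}{2\sqrt m},\qquad \xi(k)\le\frac{\sigma V_ms^{-3/4}}{\sqrt m}.$$
For $s\ge1$ and $k\le n$, we have $b(k)\ge g$ and $\xi(k)\le\sigma V_m/\sqrt m$. Therefore $A\le3\sigma V_m^2/\sqrt m$.

When $n>H$, this gives $\mathbb E[nA]\le Cn\kappa$. When $n\le H$, (3) gives $(n-T)A\le G/4+nA^2/g$, and
$$
\mathbb E[nA^2/g]\le C\sigma^2/g\le C\sigma n^{3/2}/H\le Cn\kappa .
$$

**Too many pulls.** Suppose that $T>n$. If $T=1$, then $Y\le g+\delta_+$. Otherwise (P1) gives
$$
Y\le(T-n)\big(\tilde\sigma\beta(T-1)-b(T)\big)+(T-n)\xi(T-1). \tag{5}
$$
We have $b(T-1)\le(1+4/T)b(T)$ and $b(T)\le g$. By (3), also $(T-n)b(T)\le\sqrt{ngG}$. The first term of (5) is thus at most
$$
Cg+C\varepsilon\sqrt{ngG}+C\sigma\omega T^{1/4}\le G/4+C\big(g+\varepsilon^2ng+\kappa(N/K+T)\big).
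$$

The second term is at most $2\sigma(1-n/T)W^*$, where $W^*=\max_{k\le T}|W(k)|+2|\zeta|$. Doob's inequality gives $\mathbb E(W^*)^2\le C\,\mathbb ET$. If $\omega>0$ or $n>H$, the expected contribution is at most
$$C\sigma\sqrt{\mathbb ET}\le C\kappa(N/K+n+\mathbb ET).$$
In the remaining case, (3) gives
$$
2\sigma(1-n/T)W^*\le G/4+\frac{4\sigma^2(W^*)^2}{ng}.
$$
The last fraction has expectation at most $C\sigma\sqrt n\,\mathbb ET/H\le C\kappa\,\mathbb ET$.

**Summing over arms.** We have shown that
$$
\mathbb EY_i\le\tfrac12\mathbb EG_i+C\big(\kappa(n_i+\mathbb ET_i+N/K)+\varepsilon^2n_ig_i+g_i\big)+\mathbb E\delta_+ .
$$
Since $\sum_iY_i=\sum_iG_i$ and $\sum_ig_i=\sum_i\Delta_i+Ka$, it remains to bound $Ka$ and $K\,\mathbb E\delta_+$.

Some oracle count is at least $N/K$, so (1) gives $a\le\rho\bar\sigma K^{3/2}/\sqrt N$. Some realized count exceeds $k=\lceil N/K\rceil-1\ge N/(2K)$, so (P1) gives
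$$\delta_+\le2\bar\sigma\beta(k)+\max_j\xi_j(k).$$
Bounding the maximum by $(\sum_j\xi_j(k)^2)^{1/2}$ yields
$$
K(a+\mathbb E\delta_+)\le C(1+\rho)\bar\sigma K^{5/2}/\sqrt N\le C(1+\rho)\bar\sigma\sqrt N. \qquad ∎
$$

The mean squared error of arm $i$ equals $\sigma_i^2(\mathbb E[1/T_i]+Q_i)$, where
$$
Q_i=\mathbb E\left[\frac{W_i(T_i)^2-T_i}{T_i^2}\right].
$$
Let $\mathcal A_i$ be the event that $\gamma=U_i(k)$ for some $k\le N$. The perturbations have densities, so all entries of the index array are distinct almost surely. Hence
$$
\sum_i\mathbb P(\mathcal A_i)=1. \tag{6}
$$

**Lemma 4 (Effect of adaptive stopping).** *For every arm,*
$$
Q_i\le C\left(\frac{\mathbb E\sqrt{\min\{T_i,H\}}}{H^{3/2}}+\mathbb E\frac1{T_i^2}+\frac{\sqrt{\mathbb P(\mathcal A_i)}}H\right).
$$

*Proof.* If $H<1$, use $Q_i\le\mathbb EV_1^2\le C$. Assume that $H\ge1$, and condition on the inputs and on the rewards and perturbations of the other arms. By Jensen's inequality, it suffices to prove the conditional statement. Put $\alpha=\tilde\sigma/\sigma\in[1,2]$ and
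$$
u(k)=\frac{U(k)-\mu}{\tilde\sigma}=\beta(k)+\frac{W(k)/\alpha+\zeta}{k},\qquad
\Gamma=\frac{\gamma-\mu}{\tilde\sigma}.
$$

Compare with the run in which $u(k)$ is replaced by $\beta(k)$. Its count $T^\circ$ and rescaled threshold $\Gamma^\circ$ are now constants. Lemma 2 gives $\Gamma^\circ\ge\beta(T^\circ)$, and also $\Gamma^\circ\le\beta(T^\circ-1)$ when $T^\circ\ge2$. Define
$$
m=\min\{T^\circ,\lfloor H\rfloor\},\quad \eta=m/H,\quad t=T/m,\quad z=\Gamma/\beta(m),\quad V=V_m .
$$
For $s$ on the grid $m^{-1}\mathbb N$, write $M(s)=W(ms)^2/m-s$, so that $mQ=\mathbb E[M(t)t^{-2}]$.

The function $\varphi(s)=\beta(ms)/\beta(m)$ is a convex combination of $s^{-3/2}$ and $s^{-3/4}$. Also $\theta:=1/(\sqrt m\,\beta(m))\le2\eta$. Therefore
$$
\left|\frac{u(ms)}{\beta(m)}-\varphi(s)\right|\le2\eta V\max\{s^{-2/3},1\}. \tag{7}
$$

**Coarse bounds.** Let $m\ge2$. If $\Gamma\le\Gamma^\circ$, then $z\le\varphi(1-1/m)$. Otherwise $T\ge m$ by Lemma 2, and we apply (P1) at $m-1$. In both cases,
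$$
z\le\varphi(1-1/m)+4\eta V\le7V. \tag{8}
$$
If $u(ms)\le\Gamma$ and $s\le1$, then (7) and (8) give $s^{-3/4}\le9Vs^{-2/3}$. Thus
$$
u(k)\le\Gamma\quad\Longrightarrow\quad k\ge m(9V)^{-12}. \tag{9}
$$
This also holds trivially when $m=1$. By (P2), $t\ge(9V)^{-12}$. Consequently,
$$|M(t)|t^{-2}\le\Xi,\qquad mQ\le C,\qquad \mathbb E\sqrt{\min\{T,H\}}\ge c\sqrt m.$$

If $\eta<1/2$, then $m=T^\circ$. In that case $T>2m$ implies $z\ge1$ by Lemma 2. Then (P1) at $2m$ gives $1\le2^{-3/4}+2\eta V$, so $\eta V>1/5$. By Markov's inequality, there is $\eta_0>0$, depending only on $\nu$, such that $\mathbb ET^{-2}\ge1/(8m^2)$ whenever $\eta\le\eta_0$. When $\eta>\eta_0$, we have $1/m\le C\eta^{3/2}$ instead.

It therefore suffices to prove
$$
mQ\le C\big(d+\eta\sqrt{\mathbb P(\mathcal A)}\big),\qquad d:=\eta^{3/2}+1/m. \tag{10}
$$
Put $h_0=\eta+1/m$. If $h_0\ge1/2$, (10) follows from $mQ\le C$. Assume that $h_0<1/2$, so $m=T^\circ>2$.

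**Expansion of the count.** Let $h=h_0V$, and work first on $\mathcal G=\{h\le c_1\}$, where $c_1$ is a sufficiently small constant.

By (8), $z\le1+Ch$. If $\Gamma\ge\Gamma^\circ$, then $z\ge1$. Otherwise $T\le m$, and (P2) with (7) gives $z\ge s^{-3/4}(1-2h)$ for some $s\le1$. Hence $|z-1|\le Ch$.

Let $ms_1\le T$ be a count supplied by (P2). The same lower estimate from (7) gives $s_1\ge1-Ch$. On $[1,2]$ we have $\varphi(s)\le1-(s-1)/3$. So (P1) rules out $s<t$ for the first grid point $s$ beyond $1+C'h$, if $C'$ is a large enough constant. It follows that $s_1$, $t$ and $t-1/m$ all lie within $Ch$ of one.

Put $\chi=-\varphi'(1)\in[3/4,3/2]$ and $Z=(W(m)/\alpha+\zeta)/\sqrt m$. For grid points with $|s-1|\le Ch$, Lemma 1 with $y=mh_0$ gives
$$|W(ms)-W(m)|/\sqrt m\le\Xi\sqrt{h_0}.$$
Taylor expansion then gives, uniformly over these points,
$$
\left|\frac{u(ms)}{\beta(m)}-\big(1-\chi(s-1)+\theta Z\big)\right|\le\Xi h_0^{3/2}\le\Xi d .
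$$
Apply (P1) at $t-1/m$ and (P2) at $s_1\le t$. These bound $t$ from above and below, respectively, and yield
$$|\chi(t-1)-\theta Z+(z-1)|\le\Xi d.$$

Let $m\bar t$ be $T$ clipped to $[\lceil m/2\rceil,2m]$, and let $F$ be $z-1$ clipped to $[-1,1]$. On $\mathcal G$ the clipping has no effect. Outside $\mathcal G$ we use $1\le h^2/c_1^2\le\Xi d$ together with the coarse bounds. Thus, on the whole probability space,
$$
\Big|\bar t^{-2}-1-\frac2\chi(F-\theta Z)\Big|\le\Xi d,\qquad
\big|M(t)t^{-2}-M(\bar t)\bar t^{-2}\big|\le\Xi d .
$$

Since $m\bar t\le2m$ is a stopping time and $M$ is a martingale, $\mathbb E[M(\bar t)\bar t^{-2}]=\mathbb E[M(2)\bar t^{-2}]$. Moreover, $\mathbb EM(2)=0$, $|M(2)|\le\Xi$, and
$$
\theta\,|\mathbb E[M(2)Z]|=\frac{\theta\,|\mathbb EW(m)^3|}{\alpha m^{3/2}}\le\frac{C\eta}{\sqrt m}\le Cd .
$$
We conclude that
$$
mQ\le Cd+C\,|\mathbb E[M(2)F]|. \tag{11}
$$

**Influence on the threshold.** Write
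$$
M(2)=\frac1m\sum_{l=1}^{2m}\psi_l,\qquad \psi_l=e_l\big(W(2m)-e_l\big)+e_l^2-1 .
$$
Let $F^{(l)}$ be the value of $F$ when $e_l$ is replaced by zero. The variable $\psi_l$ has mean zero conditional on everything except $e_l$. Hence $\mathbb E[\psi_lF]=\mathbb E[\psi_l(F-F^{(l)})]$.

Hold the rewards fixed, and write $F(x)$ for the value obtained when $\zeta=x$. By (2), $F$ is nondecreasing in every index, and $F(x)$ is continuous and piecewise linear. Replacing $e_l$ by zero changes each $ku(k)$ by at most $|e_l|$. So both $F$ and $F^{(l)}$ lie between $F(\zeta-|e_l|)$ and $F(\zeta+|e_l|)$.

A shift by $y$ changes the density of $\zeta$ by a factor of at most $e^{|y|}$. Therefore
$$
\mathbb E_\zeta|F-F^{(l)}|\le\int_{-|e_l|}^{|e_l|}\mathbb E_\zeta F'(\zeta+y)\,dy\le2|e_l|e^{|e_l|}\,\mathbb E_\zeta F'(\zeta).
$$
Almost surely, the derivative of $\Gamma$ with respect to $\zeta$ is zero outside $\mathcal A$. On $\mathcal A$ it is $1/k$, where $u(k)=\Gamma$. By (9),
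$$
F'(\zeta)\le\frac{(9V)^{12}}{m\beta(m)}\mathbf 1_{\mathcal A}\le\frac{\Xi\eta}{\sqrt m}\mathbf 1_{\mathcal A}.
$$
Finally, $|\psi_l|\le\Xi\sqrt m$ and $|e_l|e^{|e_l|}\le\Xi$. Cauchy–Schwarz gives $|\mathbb E[\psi_lF]|\le C\eta\sqrt{\mathbb P(\mathcal A)}$. Summing over $l$ in (11) proves (10). ∎

## Appendix B: Proofs of Main Results

### B.1 Proof of Proposition 1

Suppose that $T_i/N^{2/3}\to x_i\in(0,\infty)$ in probability for each suboptimal arm. Anscombe's (1952) theorem states that a centered i.i.d. sum with finite variance remains asymptotically normal at such a random index. Together with Fatou's lemma, it gives
$$
\liminf_NN^{1/3}\mathcal J_N\ge\sum_{i:\Delta_i>0}\Big(\frac{\lambda\sigma_i}{\sqrt{x_i}}+(1-\lambda)\Delta_ix_i\Big). \tag{12}
$$
By Section 4.1 of Lin, Ham and Bojinov (2026), $N^{1/3}\mathcal J_N^\star$ converges to the same sum evaluated at its minimizers $x_i^\star=(\rho\sigma_i/(2\Delta_i))^{2/3}$.

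In PORP and NARP, forced sampling makes the empirical means and variances strongly consistent and occupies $O(\sqrt N)$ rounds. In the other rounds $t$, PORP selects suboptimal arm $i$ with probability $(x_i^\star+o(1))t^{-1/3}$ almost surely. The conditional Borel–Cantelli lemma gives $x_i=3x_i^\star/2$. Substitution in (12) proves the first claim.

Under the assumptions of the second claim, the exploration probability of each suboptimal arm is $(x+o(1))t^{-1/3}$, with a common $x>0$. Exploitation adds $o(N^{2/3})$ suboptimal pulls in expectation. Thus all $x_i$ are equal. Minimizing (12) over their common value gives the stated ratio. ∎

### B.2 Proof of Theorem 1

**Linearizing the root mean squared error.** By (1) and $2\sqrt x\le1+x$,
$$
H\sqrt{\mathbb E(\hat\mu_i-\mu_i)^2}=2n_ig_i\sqrt{\mathbb Et_i^{-1}+n_iQ_i}\le n_ig_i\big(1+\mathbb Et_i^{-1}+n_iQ_i\big).
$$
Also $\sum_i\Delta_iT_i=\sum_in_ig_it_i-aN$. Subtracting $\mathcal L^\star$ and using (3),
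$$
\frac{N\mathcal E_N}{1-\lambda}\le\sum_i\mathbb EG_i+\sum_in_i^2g_iQ_i. \tag{13}
$$

**Summing the stopping effects.** Apply Lemma 4, noting that $n_i^2g_i=H\sigma_i\sqrt{n_i}/2$. By Cauchy–Schwarz, its first term contributes at most a constant times
$$
\frac{\bar\sigma}{\sqrt H}\,\mathbb E\sum_i\sqrt{n_i\min\{T_i,H\}}\le\bar\sigma\min\Big\{\frac N{\sqrt H},\sqrt{KN}\Big\}=N\kappa .
$$

Its second term contributes at most $C\sum_ig_i\mathbb Et_i^{-2}$. If $t_i\ge1/2$, then $g_it_i^{-2}\le4g_i$. Otherwise, $T_i\ge1$ and (3) give $g_it_i^{-2}\le n_ig_i/t_i\le4G_i$.

By (6), its third term contributes at most
$$
C\bar\sigma\sum_i\sqrt{n_i\mathbb P(\mathcal A_i)}\le C\bar\sigma\sqrt N .
$$

**Combining the bounds.** Lemma 3 now bounds (13) by $CB$. Multiply by $(1-\lambda)/N$, and use $(1-\lambda)(1+\rho)=1$ and $1/\rho\le1/\lambda$. This gives the theorem. ∎

### B.3 Proof of Corollary 2

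Let $N'=N-K\ell$. For large $N_0$, we have $N'\ge N/2\ge K^3$. Bernstein's inequality for squares of sub-Gaussian variables gives
$$\mathbb P(|\hat\sigma_i/\sigma_i-1|>x)\le4e^{-c\ell x^2},\qquad 0<x\le1/2;$$
see Appendix A of Lin, Ham and Bojinov (2026). Take $x=N^{-1/7}$. Outside an event of probability $q\le4K\exp(-cN^{1/21})$, the inputs satisfy Theorem 1 with $\varepsilon=4N^{-1/7}$. We apply that theorem conditionally on the good event.

The exceptional event is independent of the fresh rewards. On it, the average regret is at most one, and the conditional mean squared error of each arm is at most $\mathbb EV_1^2\le C$. It therefore adds at most $CK\sqrt q\le CK/N$ to the loss. The pilot adds at most $K\ell/N$.

Giving $N^{2/3}$ pulls to every arm except a best one shows that $\mathcal J_N^\star\le CKN^{-1/3}$. Using the same proportions at the two horizons shows that $\mathcal J_{N'}^\star\le\sqrt{N/N'}\,\mathcal J_N^\star$. Hence
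$$\mathcal J_{N'}^\star-\mathcal J_N^\star\le CK^2/N,\qquad \varepsilon^2\mathcal J_{N'}^\star\le CKN^{-13/21}.$$
The last bound dominates all the other added terms. ∎

### B.4 Proof of Theorem 2

Let $\lambda_0=10^{-3}$.

**Small inference weight.** Suppose that $\lambda\le\lambda_0$. We use the change-of-measure argument of Auer et al. (2002). Set
$$
q=\min\{K,\lfloor2\lambda_0/\lambda\rfloor\}\ge2,\qquad d=\tfrac14\sqrt{q/N}.
$$
The first $q$ arms have variance one. Any other arms have a small standard deviation $\sigma_0$.

Under the instance with all means zero, some arm $j\le q$ has $\mathbb ET_j\le N/q$. Raise its mean to $d$. The relative entropy from the original law to the new one is at most $1/32$, so their total variation distance is at most $1/8$. Under the new instance, $\mathbb ET_j\le5N/8$. Thus $\mathcal J_N(\pi)\ge3d/16$.

Consider the fixed allocation that gives a fraction $1/(32q)$ to each other unit-variance arm, a total fraction $1/32$ to any remaining arms, and the rest to arm $j$. Its average regret is at most $d/16$. The unit-variance arms contribute at most
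$$
\lambda q\sqrt{32q/N}\le46\lambda_0d<d/16
$$
to its weighted estimation error. For sufficiently small $\sigma_0$, we obtain $\mathcal J_N^\star\le d/8$. Hence $\mathcal E_N\ge d/16$. This suffices because $q\ge\lambda_0\min\{K,1/\lambda\}$.

**Larger inference weight.** Suppose that $\lambda\in[\lambda_0,1/2]$, so $\rho\in[\lambda_0,1]$. It suffices to prove a bound $c/\sqrt N$. Let $L\ge9$ be a large absolute constant, put $\epsilon=L^{-4/3}$, and assume that $N\ge4L^2$. The constants below do not depend on $L$.

Arm 1 has variance one and mean $1/2+\vartheta/\sqrt N$, where $|\vartheta|\le L$. The other arms have mean $1/2$ and standard deviation $\sigma_0$. Define
$$
\tau(\vartheta)=\mathbb E_\vartheta T_1/N,\qquad r(\vartheta)^2=N\,\mathbb E_\vartheta(\hat\mu_1-\mu_1)^2 .
$$
Writing $\vartheta_+$ and $\vartheta_-$ for the positive and negative parts, put
$$
f(\vartheta)=\min_{0<x\le1}\big\{\rho/\sqrt x+\vartheta_-x+\vartheta_+(1-x)\big\}.
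$$
Then $f(\vartheta)=\rho$ for $\vartheta\ge0$. Taking $x=(1+\vartheta_-)^{-2/3}$ gives $f(\vartheta)\le2(1+|\vartheta|)^{1/3}$.

Choose $\sigma_0$ so small that $\sqrt N\mathcal J_N^\star/(1-\lambda)\le f(\vartheta)+\epsilon/2$ throughout $[-L,L]$. This is possible by reserving a sufficiently small fraction of the budget for the other arms.

Suppose, for a contradiction, that $\mathcal E_N\le(1-\lambda)\epsilon/(2\sqrt N)$ on this whole interval. Then
$$
\rho r+\vartheta_-\tau+\vartheta_+(1-\tau)\le f(\vartheta)+\epsilon. \tag{14}
$$
In particular, $r\le C(1+|\vartheta|)^{1/3}$. Taking $x=\tau$ in the definition of $f$ gives $r^2\tau\le1+C\epsilon$, which also holds when $\tau=0$.

We now use the integration by parts behind the van Trees inequality (Gill and Levit, 1995), with a wide prior in the manner of Blyth (1951). Let $\phi(\vartheta)=(1-|\vartheta|/L)_+$ and $\hat\vartheta=\sqrt N(\hat\mu_1-1/2)$. The score $S=W_1(T_1)/\sqrt N$ has mean zero and variance $\tau$. Therefore
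$$
\int\phi^2=\int\mathbb E_\vartheta\big[(\hat\vartheta-\vartheta)(\phi^2S+2\phi\phi')\big]\,d\vartheta
\le\Big(\int\phi^2\Big)^{1/2}\Big(\int r^2(\phi^2\tau+4\phi'^2)\Big)^{1/2}.
$$
It follows that $\int\phi^2(1-r^2\tau)\le4\int r^2\phi'^2\le CL^{-1/3}$. Combining this with $r^2\tau\le1+C\epsilon$ gives
$$
\int\phi^2(1-r^2\tau)_+\le C(L^{-1/3}+L\epsilon)\le CL^{-1/3}.
$$
So some $\vartheta_1\in[1,2]$ has $r^2\ge r^2\tau\ge1-CL^{-1/3}$. At that point, (14) forces
$$1-\tau(\vartheta_1)\le CL^{-1/3}.$$

At $\vartheta_2=-9$, on the other hand, (14) gives $9\tau\le2\cdot10^{1/3}+1<6$. Since $T_1\le N$, the likelihood ratio of the two experiments has second moment at most $\exp((\vartheta_1-\vartheta_2)^2)\le e^{121}$. By Cauchy–Schwarz,
$$
\frac13\le\mathbb E_{\vartheta_2}(1-T_1/N)\le C\sqrt{1-\tau(\vartheta_1)}\le CL^{-1/6}.
$$
This is false for a sufficiently large absolute $L$. Hence $\mathcal E_N\ge L^{-4/3}/(4\sqrt N)$ on some instance in the family. ∎
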